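\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\kmax}{k_{\max}}
\newcommand{\krms}{k_{\mathrm{rms}}}
\newcommand{\Sb}{S_b^{\mathrm{ML}}}
\newcommand{\Sw}{S_w^{\mathrm{ML}}}
\newcommand{\Mc}{M_c^*}
\newcommand{\Wc}{W_c^*}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Pgen}{\mathcal P_{\mathrm{gen}}}
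\newcommand{\Piso}{\mathcal P_{\mathrm{iso}}}
\newcommand{\rate}{\mathcal R}

\title{On the Exact Minimax Rate of\\ Orthogonal Multilabel Fisher Discriminants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax risk of estimating the
trace-difference subspace of multilabel Linear Discriminant Analysis.
Keith-Norambuena and Bekios-Calfa gave upper and lower bounds for this problem
and asked whether the maximum label cardinality $\kmax$, which appears only in
their upper bound, is a real cost. Under explicit conditions on the sample
size, rank and eigengap, our bounds agree jointly in every parameter,
including the label matrix. On the algebraic side, we introduce a scalar
sensitivity profile of the label matrix, which governs the signal part of the
rate. On the statistical side, we show that a least-squares estimator with no
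tuning parameter is optimal. The rate has no logarithmic factor. Its noise term
involves the mean cardinality in place of $\kmax$, and vanishes for isotropic
noise. The usual sample scatter estimator can exceed the minimax risk by a
factor of order $\kmax$. Multilabel estimation can nevertheless be harder than
single-label estimation by a factor of the order of the dimension, already at
$\kmax=2$, because the net label discriminant matrix can be indefinite.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear Discriminant Analysis (LDA) projects labelled data onto a few directions
in which the classes are well separated \citep{fisher1936,rao1948}. With
orthonormal directions and the trace-difference objective, also called the
maximum margin criterion \citep{li2006}, the solution is the top-$r$ eigenspace
of the between-class scatter minus the within-class scatter. We ask how
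accurately this subspace can be estimated from $n$ samples in $\R^d$ when each
sample may carry several labels.

Two lines of work bear on the question.

\paragraph{Multilabel discriminants.}
Scatter matrices for multilabel data were defined by \citet{wang2010}, and
weighted versions were studied by \citet{xu2018}. A statistical analysis was
given by \citet{keith2026} in a linear model with label effects $A$, noise
level $\sigma$ and eigengap $g$. For the expected squared sine of the largest
principal angle, they state upper and lower bounds of orders
\begin{equation}\label{eq:old}
\frac{(\sigma\|A\|+\sigma^2\kmax)^2\,d\log d}{n g^2}
\qquad\text{and}\qquad
\frac{\sigma^2(d-r)}{n g},
\end{equation}
where $\kmax$ is the largest number of labels on one sample (their
Sections~6.1 and~6.2). The lower bound concerns isotropic noise and
unrestricted $A$, and its constant depends on the labels. They leave open
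whether $\kmax$ is needed, and whether multilabel estimation is intrinsically
harder than single-label estimation.

\paragraph{Eigenspace estimation.}
Sharp rates are known for several neighbouring problems. They often require
more than the theorem of \citet{davis1970}, which charges every direction the
smallest gap. Relative perturbation theory weights each direction by its own
distance from the gap. It was developed for indefinite matrices by
\citet{veselic1993} and for empirical covariance operators by
\citet{jirak2020,jirak2022}, and we borrow this idea.

\paragraph{The gap.}
The bounds in \eqref{eq:old} differ in $\kmax$ and $\log d$, and also in
$\|A\|$, $\sigma$ and $g$. The closest sharp results do not settle the
discrepancy.
\begin{itemize}
\item \textbf{Denoising at exact rank.} \citet{cai2018} find the minimax rate
for the singular subspaces of a rank-$r$ matrix observed with i.i.d.\ noise.
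This corresponds to single labels, isotropic noise and no signal beyond
rank~$r$.
\item \textbf{Denoising with small gaps.} \citet{orourke} and \citet{wang2024}
allow higher rank. For Gaussian noise they show that a small gap costs a
polynomial in the rank and a logarithm, in place of a power of the dimension.
The target is again an eigenspace of a positive semidefinite form in the
signal.
\item \textbf{Principal and canonical components.} The minimax theories of
\citet{vu2013}, \citet{cai2015} and \citet{ma2020} concern the covariance of
identically distributed observations. They contain no fixed label matrix.
\end{itemize}
The multilabel target combines a possibly indefinite quadratic form in $A$ with
an unknown covariance. The label matrix determines both this form and the
precision with which $A$ is observed.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Exact rate} (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
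Under conditions (A1)--(A3) below, the minimax risk is within universal
constants of
\[
\min\Bigl\{1,\ \frac{s^2\min(d,n)+\sigma^2\Omega}{n g^2}\Bigr\}.
\]
Here $s=\sigma^2\bar k$ for unknown noise covariance, where $\bar k$ is the
mean cardinality, and $s=0$ for isotropic noise. The quantity $\Omega$ is
defined in \eqref{eq:Omega}. The case $d>n$ is included.
\item \textbf{Label cardinality} (Corollary~\ref{cor:card},
Proposition~\ref{prop:plugin}). The coefficient of the noise term is $\bar k$
for the best estimator. For the sample scatter estimator it is the root mean
square cardinality, so that estimator is not minimax rate optimal.
\item \textbf{Indefiniteness} (Proposition~\ref{prop:closed},
Section~\ref{sec:examples}). Two labels per sample can raise the minimax risk
by a factor of order $d$.
\item \textbf{Unrestricted effects} (Corollary~\ref{cor:unbounded}). Without a
bound on $A$, the lower rate in \eqref{eq:old} is attained when the net label
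discriminant is positive semidefinite of rank $r$. For every other
discriminant with at least $r$ positive eigenvalues, no estimator is uniformly
consistent.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The rows of $X\in\R^{n\times d}$ are the samples $x_i$, and the rows of
$Y\in\{0,1\}^{n\times L}$ are their label vectors $y_i$. Every sample has a
label and every label occurs. We write $\|\cdot\|$ for the Euclidean and
operator norms, and $c,C$ for positive universal constants. Negative powers of
a singular positive semidefinite matrix are taken on its range. We also use:
\begin{itemize}
\item $k_i$, the number of labels of sample $i$, with mean $\bar k$, root mean
square $\krms$ and maximum $\kmax$;
\item $D_k=\diag(k_1,\dots,k_n)$, and $D_n$, the diagonal matrix of label
counts $n_\ell$;
\item $H=I_n-n^{-1}\mathbf 1\mathbf 1^\top$ and $\Sigma_y=Y^\top HY/n$, which
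has rank $m$ and smallest positive eigenvalue $\lambda_y$;
\item $U=n^{-1/2}HY\Sigma_y^{-1/2}$, so that $UU^\top$ and $U^\top U$ are the
projectors onto $\col(HY)$ and $\col(\Sigma_y)$;
\item for symmetric $B$, the eigenvalues $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$
and $\gap_r(B)=\lambda_r(B)-\lambda_{r+1}(B)$;
\item $p_j(B)=\max\{\lambda_j(B),0\}$ and $q_j(B)=p_j(-B)$, both zero when $j$
exceeds the order of $B$.
\end{itemize}
For two subspaces of equal dimension, $\sin\angle$ is the operator norm of the
difference of their projectors. Throughout, $1\le r<d$.

\subsection{Multilabel Scatter Matrices}

Put $P=YD_n^{-1}Y^\top$. The scatter matrices of \citet{wang2010} satisfy
$\Sb=X^\top HPHX$ and $\Sb+\Sw=X^\top HD_kHX$
\citep[Sections~3.1 and~4.1]{keith2026}. Hence
\[
\Sb-\Sw=X^\top GX,\qquad G=H(2P-D_k)H .
\]
The \emph{net label discriminant} $Q$ and two matrices derived from it are
\[
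Q=Y^\top GY/n,\qquad V=Q\Sigma_y^{-1}Q,\qquad
N=\Sigma_y^{-1/2}Q\Sigma_y^{-1/2}.
\]
Note that $\col(Q)\subseteq\col(\Sigma_y)$. We abbreviate $p_j=p_j(Q)$,
$q_j=q_j(Q)$, $\eta_+=p_1(N)$, $\eta_-=q_1(N)$ and $\eta=\|N\|$.

\begin{lemma}[Size of $G$]\label{lem:G}
We have $\eta\le\|G\|\le\kmax$, $\|G\|_F^2\le n\krms^2$ and
$\tr G=2L-(n+1)\bar k$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz within each label gives
$z^\top Pz=\sum_\ell n_\ell^{-1}(\sum_i y_{i\ell}z_i)^2\le\sum_ik_iz_i^2$.
Thus $0\preceq P\preceq D_k$ and $\|G\|\le\kmax$. Also $N=U^\top GU$, so
$\eta\le\|G\|$. Next,
$\|2P-D_k\|_F^2=\|D_k\|_F^2-4\tr(P(D_k-P))\le n\krms^2$. Finally
$\tr(HPH)=L-\bar k$ and $\tr(HD_kH)=(n-1)\bar k$.
\end{proof}

\subsection{Distributional Assumptions and Population Quantities}

We work in the linear label-effect model of \citet{keith2026}.

\begin{definition}[Model and target]
The matrix $Y$ is fixed and $x_i=\mu+Ay_i+\epsilon_i$, with unknown
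$\mu\in\R^d$ and $A\in\R^{d\times L}$. The $\epsilon_i$ are independent, with
mean zero and common covariance $\Sigma_w$. They are $\sigma$-sub-Gaussian:
$\E\exp(v^\top\epsilon_i)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$. In
particular $\Sigma_w\preceq\sigma^2I$. The target $\Wc$ is the top-$r$
eigenspace of
\[
\Mc=AQA^\top-\bar k\,\Sigma_w .
\]
\end{definition}

\begin{definition}[Parameter classes]
Fix $a\ge0$ and $g>0$. The class $\Pgen$ consists of all such models with
$\|A\|\le a$ and $\gap_r(\Mc)\ge g$. In its subclass $\Piso$, the covariance
$\Sigma_w$ is a multiple of the identity. The symbol $\mathcal P$ stands for
either class, and
\[
s=\sigma^2\bar k\quad\text{for }\Pgen,\qquad s=0\quad\text{for }\Piso .
\]
\end{definition}

\begin{remark}[The reference label law]\label{rem:general}
The matrix $\Mc$ is the centered population reference of \citet{keith2026} for
the empirical law of the rows of $Y$. Section~\ref{sec:profile} and
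Theorems~\ref{thm:upper} and~\ref{thm:lower} use only that $Y$ is a real
matrix, that $Q$ is a known symmetric matrix with
$\col(Q)\subseteq\col(\Sigma_y)$, and that $\bar k>0$ is known. They therefore
also hold for the pair $(Q_\pi,K^{\mathrm{pop}})$ that those authors attach to
any other fixed label law $\pi$, provided this inclusion holds.
\end{remark}

\section{Sensitivity of the Net Label Discriminant}
\label{sec:profile}

Let $v\in\R^d$ be a unit direction and put $x=A^\top v$. The signal part of
$v^\top\Mc v$ is $x^\top Qx$. The noise that couples $v$ to other directions
has variance proportional to $x^\top Vx$. The difficulty of the problem depends
on how large the second form can be when the first is constrained.

\subsection{The Sensitivity Profile}

\begin{definition}[Profile and rate]
For $t\ge0$ let
\[
\omega(t)=\max\{x^\top Vx:\ x\in\R^L,\ \|x\|\le a,\ |x^\top Qx|\le t\}.
\]
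Define
\begin{align}
\Omega&=\max\Bigl\{d\,\omega(g+s),\ \max_{r<j\le d}j\,\omega(a^2p_j),\
\max_{d-r<j\le d}j\,\omega(a^2q_j)\Bigr\},\label{eq:Omega}\\
\rate&=\frac{s^2\min(d,n)+\sigma^2\Omega}{ng^2}.\notag
\end{align}
\end{definition}

The function $\omega$ is nondecreasing, is at most $a^2\|V\|$, and is unchanged
when $Q$ is replaced by $-Q$. Rescaling $x$ to $x/\sqrt\theta$ shows that
\begin{equation}\label{eq:scale}
\omega(\theta t)\le\theta\,\omega(t)\qquad(\theta\ge1).
\end{equation}

\begin{proposition}[Closed-form bounds]\label{prop:closed}
Let $\omega^\circ_b(t)=b^2\eta_+\eta_-+|\eta_+-\eta_-|\min(t,b^2\eta)$. Then
\[
\omega^\circ_{a\sqrt{\lambda_y}}(t)\le\omega(t)\le
\omega^\circ_{a\sqrt{\|\Sigma_y\|}}(t).
\]
In particular, for $a>0$ we have $\omega(0)>0$ exactly when $Q$ is indefinite.
Moreover
\begin{equation}\label{eq:omlow}
\omega(t)\ge\eta\min(t,\,a^2\lambda_y\eta).
\end{equation}
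\end{proposition}

\begin{proof}
With $z=\Sigma_y^{1/2}x$ we have $x^\top Qx=z^\top Nz$ and
$x^\top Vx=\|Nz\|^2$. The image of $\{\|x\|\le a\}$ lies between the balls of
radii $a\sqrt{\lambda_y}$ and $a\sqrt{\|\Sigma_y\|}$ in $\col(\Sigma_y)$. It
therefore suffices to show that the maximum of $\|Nz\|^2$, subject to
$\|z\|\le b$ and $|z^\top Nz|\le t$, equals $\omega_b^\circ(t)$.

By symmetry assume $\eta_+\ge\eta_-$, and ignore the trivial case $N=0$. From
$(\eta_+I-N)(N+\eta_-I)\succeq0$ we get
\[
\|Nz\|^2\le\eta_+\eta_-\|z\|^2+(\eta_+-\eta_-)z^\top Nz\le\omega^\circ_b(t).
\]
For equality choose $z$ with $z^\top Nz=\min(t,b^2\eta)$. If $\eta_-=0$, take
it along a top eigenvector. Otherwise take it of norm $b$ in the span of a top
and a bottom eigenvector.

The matrices $Q$ and $N$ have the same numbers of positive and negative
eigenvalues, which gives the statement on $\omega(0)$.
Inequality~\eqref{eq:omlow} follows from
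$b^2\eta_+\eta_-\ge\min(\eta_+,\eta_-)\min(t,b^2\eta)$.
\end{proof}

\subsection{Attainable Spectra}

The next lemma limits the spectrum of $AQA^\top$. It also shows that an
eigenvalue cluster within this limit can be made to contain a direction of
nearly maximal sensitivity.

\begin{lemma}[Sensitive frames]\label{lem:frame}
\begin{enumerate}
\item[(i)] For any matrix $B$ with $L$ columns,
$p_j(BQB^\top)\le\|B\|^2p_j$ and $q_j(BQB^\top)\le\|B\|^2q_j$.
\item[(ii)] If $0<t\le a^2p_j$, there is $Z\in\R^{L\times j}$ such that
$\|Z\|\le2a$, $Z^\top QZ=tI_j$, and $Z^\top VZ$ is diagonal with first entry at
least $\omega(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{(i)} Consider the vectors $v$ for which $B^\top v$ is orthogonal to the
first $\min(j-1,L)$ eigenvectors of $Q$. They form a subspace of codimension at
most $j-1$, on which $v^\top BQB^\top v\le p_j\|B\|^2\|v\|^2$. Apply the
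Courant--Fischer theorem, and repeat with $-Q$.

\textit{(ii)} Let $x$ attain $\omega(t)$. Write $x=\alpha v+x_\perp$, where $v$
is a unit top eigenvector of $Q$ and $x_\perp\perp v$. Define $\beta\ge0$ by
$\beta^2=\alpha^2+(t-x^\top Qx)/p_1$, so that
$\alpha^2\le\beta^2\le\alpha^2+2a^2$. Both vectors $z=\pm\beta v+x_\perp$
satisfy $z^\top Qz=t$ and $\|z\|^2\le3a^2$, and $x$ lies on the segment between
them. Since $V\succeq0$, one of them, say $z_1$, has
$z_1^\top Vz_1\ge\omega(t)$.

On the span of the first $j$ eigenvectors of $Q$ we have
$z^\top Qz\ge p_j\|z\|^2$. This span contains a subspace of dimension $j-1$
orthogonal to $Qz_1$. Choose in it a basis $Z'=[z_2,\dots,z_j]$ with
$Z'^\top QZ'=tI_{j-1}$. Then $\|Z'\|^2\le t/p_j\le a^2$. Hence $Z=[z_1,Z']$
satisfies $\|Z\|\le2a$, $Z^\top QZ=tI_j$ and
$\lambda_1(Z^\top VZ)\ge\omega(t)$. Multiplying $Z$ on the right by a suitable
orthogonal matrix preserves these properties and diagonalizes $Z^\top VZ$, with
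the largest entry first.
\end{proof}

\section{Statistical Guarantees}
\label{sec:stat}

We use three conditions.
\begin{enumerate}
\item[(A1)] $1\le m\le(n-1)/2$.
\item[(A2)] $na^2\lambda_y\ge\sigma^2\max(d,m)$.
\item[(A3)] $d\ge2r$ and $100g\le\max\{s,\ a^2p_r,\ a^2q_{d-r+1}\}$.
\end{enumerate}
Condition (A1) holds if $n>2L$ and the rows of $Y$ are not all equal. Condition
(A2) says that the least-squares error in $A$ is at most of order $a$. It
allows $d>n$. Condition (A3) keeps the class away from being empty. Indeed,
Lemma~\ref{lem:frame}(i) shows that $\mathcal P$ is empty if
$g>s+a^2p_r+a^2q_{d-r}$. When $q_{d-r}=0$, for instance when $L<d-r$ or
$Q\succeq0$, condition (A3) covers all gaps up to $1/200$ of this value.

\subsection{Finite-Sample Subspace Estimation}

Let $\Pi=H-UU^\top$, a projector of rank $\nu=n-1-m$. The least-squares
estimates of $A$ and $\Sigma_w$ are
\[
\hat A=X^\top HY\Sigma_y^{-1}/n,\qquad \hat\Sigma=X^\top\Pi X/\nu .
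\]
Let $\Wt$ be a top-$r$ eigenspace of
\begin{equation}\label{eq:est}
\widetilde M=
\begin{cases}
\hat AQ\hat A^\top-(\bar k+n^{-1}\tr N)\,\hat\Sigma
 &\text{for $\Pgen$ with $d\le n$},\\
\hat AQ\hat A^\top&\text{otherwise}.
\end{cases}
\end{equation}
The trace term is the classical unbiasedness correction of multivariate
analysis of variance \citep{anderson2003}. The estimator does not use $a$, $g$
or $\sigma$. Unlike $\Sw$, it gives every residual the same weight.

\begin{theorem}[Finite-sample subspace estimation]\label{thm:upper}
Assume (A1) and let $u>0$. Put
$\omega_*=\omega(\max\{g+s,a^2p_{r+1},a^2q_{d-r+1}\})$, which is at most
$\Omega$. Put $\psi=\sqrt{(d+u)/n}+(d+u)/n$ if $d\le n$, and $\psi=1$ if $d>n$.
\begin{enumerate}
\item[(i)] For every model in $\mathcal P$, with probability at least
$1-4e^{-u}$,
\begin{equation}\label{eq:upper}
\sin\angle(\Wt,\Wc)\le\frac Cg\Bigl\{
\sigma\sqrt{\frac{\Omega+u\omega_*}{n}}+s\psi
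+\frac{\sigma^2}{n}\bigl(\|N\|_F\sqrt{d+u}+\eta(d+u)\bigr)\Bigr\}.
\end{equation}
\item[(ii)] If (A2) also holds, then
$\sup_{\mathcal P}\E\sin^2\angle(\Wt,\Wc)\le C\min(1,\rate)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its main step shows that the
sensitivity of the directions near the gap, multiplied by their number, is at
most of order $\Omega$.

\begin{corollary}[Dependence on the cardinality]\label{cor:card}
Assume (A1), $n\ge d+u$ and $\gap_r(\Mc)>0$. With probability at least
$1-4e^{-u}$, the estimator for $\Pgen$ satisfies
\[
\sin\angle(\Wt,\Wc)\le\frac{C}{\gap_r(\Mc)}\Bigl\{
\bigl(\sigma\|A\|\sqrt{\|V\|}+\sigma^2\bar k\bigr)\sqrt{\frac{d+u}{n}}
+\sigma^2\kmax\frac{\sqrt{m(d+u)}+d+u}{n}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:upper} with $a=\|A\|$ and $g=\gap_r(\Mc)$. Use
$\omega\le a^2\|V\|$, $\|N\|_F\le\sqrt m\,\eta$ and $\eta\le\kmax$.
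\end{proof}

\begin{remark}[Comparison with the earlier upper bound]
The factor $\log d$ is gone, and the explicit $\kmax$ has moved to a term of
order $1/n$. The factor $\sqrt{\|V\|}$ is at most one for single labels. The
proof in \citet{keith2026} absorbs label-dependent quantities of this kind into
its constants. Section~\ref{sec:dup} shows that such a factor cannot be
omitted, so the constants in their bound must be read as depending on $Y$.
\end{remark}

\subsection{Minimax Lower Bound}

\paragraph{Intuition.}
The three terms of $\Omega$ correspond to three positions of the gap. If it is
within order $g+s$ of zero, all $d$ eigenvalues may crowd around it, with
sensitivity of order $\omega(g+s)$. If it lies at a much higher level $t$, the
sensitivity may rise to $\omega(t)$, but $j$ eigenvalues can reach that level
only when $t$ is at most of order $a^2p_j$. Negative levels behave in the same
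way.

\begin{theorem}[Exact minimax rate]\label{thm:lower}
Under (A1)--(A3), for $\mathcal P=\Pgen$ and for $\mathcal P=\Piso$,
\[
c\min(1,\rate)\le\inf_{\hat W}\sup_{\mathcal P}
\E\sin^2\angle(\hat W,\Wc)\le C\min(1,\rate).
\]
The infimum is over all estimators of an $r$-dimensional subspace. The
constants depend on none of $n,d,L,r,a,g,\sigma,Y$. The lower bound holds
already for Gaussian noise, with $\Sigma_w=\sigma^2I$ in the case of $\Piso$.
\end{theorem}

The upper bound is Theorem~\ref{thm:upper}(ii). The lower bound is proved in
Appendix~\ref{app:lower}, by applying Assouad's method to the frames of
Lemma~\ref{lem:frame}.

\begin{remark}[The $\kmax$ question]
For unknown covariance and $d\le n$, the noise term of the minimax risk is of
order $\sigma^4\bar k^2d/(ng^2)$. The factor $\kmax^2$ in the noise term of
\eqref{eq:old} is therefore of the right order precisely when $\kmax$ is of the
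order of $\bar k$. For isotropic noise the term is absent.
\end{remark}

\subsection{Other Constraints on the Label Effects}

One may bound the signal covariance $A\Sigma_yA^\top$ in place of $A$. The
sample size condition is then insensitive to rare labels, and the rate has a
closed form.

\begin{corollary}[Bounded signal covariance]\label{cor:signal}
Replace the constraint $\|A\|\le a$ by $\|A\Sigma_y^{1/2}\|\le a$. Then
Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\lambda_y=1$,
$p_j=p_j(N)$, $q_j=q_j(N)$ and
\[
\omega(t)=a^2\eta_+\eta_-+|\eta_+-\eta_-|\min(t,a^2\eta).
\]
\end{corollary}

\begin{proof}
Up to a change of $\mu$, the model has design $Y\Sigma_y^{-1/2}$ and
coefficient matrix $A\Sigma_y^{1/2}$. In these coordinates $Q$ becomes $N$,
$\Sigma_y$ becomes a projector, and the estimator is unchanged. Apply
Remark~\ref{rem:general} and Proposition~\ref{prop:closed}.
\end{proof}

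\begin{corollary}[Unrestricted effects]\label{cor:unbounded}
Assume (A1), $d\ge2r$ and $p_r>0$, and drop the bound on $\|A\|$. If $Q$ is
positive semidefinite of rank $r$, the minimax risk is within universal
constants of
\[
\min\Bigl\{1,\ \frac{s^2\min(d,n)+\sigma^2\eta\,d\,(g+s)}{ng^2}\Bigr\}.
\]
Otherwise it is at least $c$, for every $n$.
\end{corollary}

\begin{proof}
Let $a\to\infty$. Conditions (A2) and (A3) eventually hold, and $\Wt$ does not
depend on $a$. In the first case Proposition~\ref{prop:closed} gives
$\omega(0)=0$, and $\omega(g+s)=\eta(g+s)$ for large $a$. Hence
$\Omega=\eta d(g+s)$. Otherwise $p_{r+1}>0$ or $Q$ is indefinite. The same
proposition then shows that $\omega(a^2p_{r+1})$ or $\omega(0)$ tends to
infinity, and so does $\Omega$.
\end{proof}

\subsection{The Sample Scatter Estimator}

Let $\hat W_n$ be a top-$r$ eigenspace of $\Sb-\Sw$. This is the estimator
analyzed by \citet{keith2026}. Put $V'=Y^\top G^2Y/n$. Since
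$V=Y^\top GUU^\top GY/n$, we have $V'\succeq V$.

\begin{proposition}[Error of the sample scatter estimator]\label{prop:plugin}
Suppose $\gamma=\gap_r(\Mc)>0$.
\begin{enumerate}
\item[(i)] With probability at least $1-4e^{-u}$,
\[
\sin\angle(\hat W_n,\Wc)\le\frac C\gamma\Bigl\{
\bigl(\sigma\|A\|\sqrt{\|V'\|}+\sigma^2\krms\bigr)\sqrt{\frac{d+u}{n}}
+\sigma^2\frac{\kmax(d+u)+L}{n}\Bigr\}.
\]
\item[(ii)] Let $r=1$ and $A=e_1x^\top$. Let the noise be Gaussian with
$\Sigma_w=\diag(\sigma_1^2,\sigma^2,\dots,\sigma^2)$, where
$\sigma_1\le\sigma$. If $Y$ consists of copies of a fixed block and
$n\to\infty$ with $d$ fixed, then, in distribution,
\[
n\sin^2\angle(\hat W_n,\Wc)\longrightarrow
\frac{\sigma^2(x^\top V'x+\sigma_1^2\krms^2)}{\gamma^2}\,\chi^2_{d-1}.
\]
Here $\gamma=x^\top Qx+\bar k(\sigma^2-\sigma_1^2)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:plugin}. Part (ii) shows that $\krms$ cannot
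be improved in part~(i).

\section{Discussion}
\label{sec:discussion}

\subsection{Connections to Existing Methods}

\paragraph{Matrix denoising.}
With single labels and isotropic Gaussian noise, $\Wt$ is the leading left
singular subspace of $\hat A\Sigma_y^{1/2}$, and the problem is one of matrix
denoising. The two signal terms in \eqref{eq:single} below correspond to the
two terms in the bounds of \citet{orourke} and \citet{wang2024}. Here they come
without logarithms and with a matching lower bound over our class. The result
of \citet{cai2018} also treats weak signals under a rank constraint, and is not
contained in ours.

\paragraph{Weighted scatter matrices.}
By Remark~\ref{rem:general}, the main theorems apply to $\Sb-\lambda\Sw$ for
any fixed $\lambda>0$. They also apply to those weightings of \citet{xu2018}
that depend only on the labels. Only $Q$ and $\bar k$ change.

\subsection{Practical Implications}

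\paragraph{Choosing the estimator.}
Cardinality weights belong in the definition of the target. Applying them to
the residuals as well reduces the effective sample size for $\Sigma_w$ by the
factor $\bar k^2/\krms^2$. The estimator \eqref{eq:est} avoids this loss at the
cost of one linear regression.

\paragraph{Diagnosing the labels.}
The numbers $\eta_+$ and $\eta_-$ can be computed before any features are seen.
If both are positive, strong label effects can nearly cancel in $AQA^\top$ and
still amplify the noise.

\subsection{Limitations and Open Questions}

Bound \eqref{eq:upper} holds without (A2) and (A3), but we do not claim that it
is then optimal. One excluded case is that of very rare labels under the
constraint $\|A\|\le a$. Another is a gap that only the $d-r$ most negative
eigenvalues of $Q$ can produce. We treat $Y$ and the reference label law as
known. An unknown law adds an error of its own, whose minimax order we do not
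determine. Nor do we treat the trace ratio objective or the generalized
eigenspace of $(\Sb,\Sb+\Sw)$.

\section{Verification on Explicit Label Matrices}
\label{sec:examples}

The following examples are exact calculations. In each one, $Y$ consists of
copies of a fixed block.

\subsection{Single Labels (Theorem~\ref{thm:lower})}

With one label per sample, $G$ acts as the identity on $\col(HY)$. Hence
$Q=V=\Sigma_y$ and $\omega(t)=\min(t,a^2p_1)$. For $L$ balanced classes,
$p_j=1/L$ for $j<L$, and all other $p_j$ and all $q_j$ vanish. Suppose
$r<L\le d\le n$ and $g\le a^2/(100L)$. Since $\sigma^2s=s^2$ here, we obtain,
up to universal constants,
\begin{equation}\label{eq:single}
\rate\asymp\frac{\sigma^2d}{ng}+\frac{s^2d}{ng^2}
+\frac{\sigma^2a^2}{ng^2}\,\mathbf 1\{r<L-1\}.
\end{equation}
The term in $a^2$ carries no dimension factor, whereas in \eqref{eq:old} it
carries $d\log d$.

\subsection{Two Labels per Sample (Proposition~\ref{prop:closed})}

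Let $L=5$, and let the label sets
$\{1,2\},\{2,3\},\{3,4\},\{4,5\},\{5,1\}$ be equally frequent. The nonzero
eigenvalues of $\Sigma_y$ are $\frac25(1+\cos(2\pi j/5))$ for $1\le j\le4$, and
$Q=5\Sigma_y^2-2\Sigma_y$. Thus $N$ has nonzero eigenvalues $2\cos(2\pi j/5)$,
and $\eta_\pm=(\sqrt5\mp1)/2$. It follows that $\omega(t)\asymp a^2$ for all
$t\ge0$. For isotropic noise,
\[
\rate\asymp\frac{\sigma^2a^2d}{ng^2}.
\]
Take $r=1$, $d\ge5$, $a^2\ge Cg$ and $n$ large. Comparing with
\eqref{eq:single} for $L=5$, the minimax risk is larger by a factor of order
$\min(d,a^2/g)$, although $\kmax=2$.

\subsection{Uneven Cardinalities (Proposition~\ref{prop:plugin})}

Let $L=k\ge2$, and let the block have $k$ rows. One row carries all $k$ labels,
and the others carry one label each. Then $\bar k<2$ and $\krms^2>k=\kmax$.
Consider $\Pgen$ with $r=1$, $g=s/100$, and $a>0$ so small that
$a^2\|V\|\le\sigma^2\bar k^2$. For large $n$ the minimax risk is at most
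$C\sigma^4\bar k^2d/(ng^2)$.

The model of Proposition~\ref{prop:plugin}(ii) with $x=0$ and
$\sigma_1^2=0.99\,\sigma^2$ belongs to this class. For it, Fatou's lemma gives
\[
\liminf_{n\to\infty}n\,\E\sin^2\angle(\hat W_n,\Wc)
\ge0.99\,\sigma^4\krms^2(d-1)/g^2 .
\]
The sample scatter estimator thus exceeds the minimax risk by a factor of at
least $c\kmax$.

\subsection{Repeated Labels (Corollary~\ref{cor:card})}
\label{sec:dup}

Take two balanced classes and repeat each label column $k$ times. For a unit
vector $v$ we then have $\Sigma_y=\frac k2vv^\top$, $Q=k\Sigma_y$ and
$V'=V=k^2\Sigma_y$. Use Proposition~\ref{prop:plugin}(ii) with $x=\sigma v$ and
$\sigma_1=\sigma$. The gap is $\sigma^2k^2/2$, and $n\sin^2\angle$ converges in
distribution to $(2/k+4/k^2)\chi^2_{d-1}$. The upper bound in \eqref{eq:old}
with a universal constant would give order $k^{-2}$ at fixed $d$. This fails
for large $k$.

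\section{Conclusion}

Under (A1)--(A3), the minimax rate for the multilabel trace-difference subspace
depends on the labels through the mean cardinality, the spectrum of the net
label discriminant, and its sensitivity profile. A least-squares estimator
attains it. This settles the cardinality question of \citet{keith2026}: the
noise term involves $\bar k$, and vanishes for isotropic noise. A separate and
potentially much larger cost of multiple labels arises when the net label
discriminant is indefinite.

\appendix

\section{Perturbation and Concentration Tools}

The first lemma is a relative perturbation bound of the classical kind studied
by \citet{veselic1993}; a similar weighted norm appears in \citet{jirak2022}.
We prove the form we need by the resolvent integral technique of
\citet{kato1966}.

\begin{lemma}[Relative perturbation]\label{lem:pert}
Let $M$ and $\Delta$ be symmetric, with $\gap_r(M)>0$. Put
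$\tau=(\lambda_r(M)+\lambda_{r+1}(M))/2$, $R=|M-\tau I|$ and
$\rho=\|R^{-1/2}\Delta R^{-1/2}\|$. The top-$r$ eigenspace of $M$ and any
top-$r$ eigenspace of $M+\Delta$ satisfy
$\sin\angle\le2\rho\le4\|\Delta\|/\gap_r(M)$.
\end{lemma}

\begin{proof}
The second inequality holds because $\|R^{-1}\|=2/\gap_r(M)$. For the first we
may assume $\rho\le1/2$. Put $J=M-\tau I$ and $B=R^{-1/2}\Delta R^{-1/2}$. For
$0\le z\le1$ the matrix $J+z\Delta=R^{1/2}(\sgn J+zB)R^{1/2}$ is invertible.
Hence $J+\Delta$ has exactly $r$ positive eigenvalues, and the two projectors
differ by $(\sgn(J+\Delta)-\sgn J)/2$.

For real $t$ let $K_t=R^{1/2}(J+\mathrm it)^{-1}$, which is a normal matrix.
Since $\|R^{1/2}K_t\|\le1$, the Neumann series gives
\[
(J+\Delta+\mathrm it)^{-1}-(J+\mathrm it)^{-1}
=-K_t\,B(I+R^{1/2}K_tB)^{-1}K_t .
\]
The factor between the two outer copies of $K_t$ has norm at most $2\rho$. For
real $\lambda\ne0$ we have
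$\sgn\lambda=\pi^{-1}\,\mathrm{p.v.}\int(\lambda+\mathrm it)^{-1}dt$ and
$\int|\lambda|(\lambda^2+t^2)^{-1}dt=\pi$. The second identity gives
$\int\|K_tv\|^2dt=\int\|K_t^*v\|^2dt=\pi$ for every unit $v$. By the first
identity and Cauchy--Schwarz, $\|\sgn(J+\Delta)-\sgn J\|\le2\rho$.
\end{proof}

Let $E\in\R^{n\times d}$ be the matrix with rows $\epsilon_i^\top$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $F\in\R^{n\times n}$ be symmetric, and let $S\in\R^{d\times n}$ and
$T\in\R^{d\times d}$. All three are deterministic. Each of the following holds
with probability at least $1-2e^{-u}$:
\begin{align}
\|E^\top FE-(\tr F)\Sigma_w\|
&\le C\sigma^2\bigl(\|F\|_F\sqrt{d+u}+\|F\|(d+u)\bigr),\label{eq:quad}\\
\|SET\|&\le C\sigma\bigl(\|S\|_F\|T\|+\|S\|\|T\|_F
+\sqrt u\,\|S\|\|T\|\bigr).\label{eq:lin}
\end{align}
\end{lemma}

\begin{proof}
For unit $v$, the vector $z=Ev$ has independent centered $\sigma$-sub-Gaussian
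coordinates of variance $v^\top\Sigma_wv$. The Hanson--Wright inequality
\citep[Theorem~1.1]{rudelson2013} states that
\[
\Pr\bigl(|z^\top Fz-\E z^\top Fz|>t\bigr)\le
2\exp\Bigl(-c\min\Bigl\{\frac{t^2}{\sigma^4\|F\|_F^2},
\frac{t}{\sigma^2\|F\|}\Bigr\}\Bigr).
\]
The norm of a symmetric matrix is at most twice the largest absolute value of
its quadratic form on a $1/4$-net of the sphere. A union bound over such a net,
of size at most $9^d$, gives \eqref{eq:quad}.

For any matrix $B$, the variable $\langle E,B\rangle$ is
$\sigma\|B\|_F$-sub-Gaussian. Generic chaining and Talagrand's majorizing
measure theorem \citep[Theorems~8.5.5 and~8.6.1]{vershynin2018} therefore give,
for any bounded set $\mathcal T$ containing $0$,
\[
\sup_{B\in\mathcal T}|\langle E,B\rangle|\le
C\sigma\Bigl(\E\sup_{B\in\mathcal T}\langle\Gamma,B\rangle
+\sqrt u\,\sup_{B\in\mathcal T}\|B\|_F\Bigr)
\]
with probability at least $1-2e^{-u}$. Here $\Gamma$ is a standard Gaussian
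matrix. Take $\mathcal T=\{S^\top vw^\top T^\top:\|v\|,\|w\|\le1\}$. Chevet's
inequality \citep[Theorem~8.7.1]{vershynin2018} gives
$\E\|S\Gamma T\|\le C(\|S\|_F\|T\|+\|S\|\|T\|_F)$, and \eqref{eq:lin} follows.
\end{proof}

\section{Proofs for Section~\ref{sec:stat}}

\subsection{Proof of Theorem~\ref{thm:upper} (Finite-Sample Subspace Estimation)}
\label{app:upper}

\paragraph{Step 1: Normalization.}
Let $M=\Mc$ for $\Pgen$ and $M=AQA^\top$ for $\Piso$. In both cases $M$ has the
eigenspaces and gaps of $\Mc$, and $\|M-AQA^\top\|\le s$. By \eqref{eq:scale},
the right side of \eqref{eq:upper} is nonincreasing in $g$. For part (i) we may
therefore assume $\gap_r(M)=g$. Define $\tau$ and $R$ as in
Lemma~\ref{lem:pert}, so that $\|R^{-1}\|=2/g$.

\paragraph{Step 2: Expansion of the estimator.}
We have $\hat A=A\Sigma_y\Sigma_y^{-1}+n^{-1/2}E^\top U\Sigma_y^{-1/2}$ and
$\Pi X=\Pi E$. Put $B=AQ\Sigma_y^{-1/2}U^\top$, so that $BB^\top=AVA^\top$.
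Then
\[
\widetilde M=AQA^\top+n^{-1}(\tr F)\Sigma_w+\Delta_1+\Delta_2,
\]
where
\[
\Delta_1=n^{-1/2}(BE+E^\top B^\top),\qquad
\Delta_2=n^{-1}\bigl(E^\top FE-(\tr F)\Sigma_w\bigr).
\]
The matrix $F$ depends on the case.
\begin{itemize}
\item For $\Pgen$ with $d\le n$, it is
$F=UNU^\top-\nu^{-1}(n\bar k+\tr N)\Pi$. Then $\tr F=-n\bar k$, so
$\widetilde M=M+\Delta_1+\Delta_2$. By (A1), $\nu\ge\max(m,n/3)$. Since
$|\tr N|\le\sqrt m\|N\|_F\le m\eta$, we get
\[
\|F\|_F\le2\|N\|_F+\bar k\sqrt{3n},\qquad\|F\|\le2\eta+3\bar k .
\]
\item For $\Piso$, it is $F=UNU^\top$, which has the same norms and trace as
$N$. Then $\widetilde M$ differs from $M+\Delta_1+\Delta_2$ by a multiple of
$I$, which does not affect eigenspaces.
\item For $\Pgen$ with $d>n$, again $F=UNU^\top$. There is an additional term
$(\bar k+n^{-1}\tr N)\Sigma_w$. As $m<d$, its norm is at most
$s+\sigma^2\eta d/n$.
\end{itemize}
By \eqref{eq:quad}, with probability at least $1-2e^{-u}$, the perturbation
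other than $\Delta_1$ has norm at most
\begin{equation}\label{eq:rest}
Cs\psi+C\sigma^2n^{-1}\bigl(\|N\|_F\sqrt{d+u}+\eta(d+u)\bigr)
\end{equation}
in each case.

\paragraph{Step 3: Sensitivity near the gap.}
Put $h=g+s+|\tau|$. For a unit vector $v$, the vector $x=A^\top v$ satisfies
$\|x\|\le a$ and
\[
|x^\top Qx|\le|v^\top Mv|+s\le v^\top Rv+h .
\]
By the definition of $\omega$ and \eqref{eq:scale},
$v^\top BB^\top v=x^\top Vx\le\omega(h)(1+v^\top Rv/h)$. With $S=R^{-1/2}B$
this reads
\begin{equation}\label{eq:SS}
SS^\top\preceq\omega(h)\,(R^{-1}+h^{-1}I).
\end{equation}

\paragraph{Step 4: Counting eigenvalues near the gap.}
We claim that
\begin{equation}\label{eq:count}
\omega(h)\le5\omega_*,\qquad
\omega(h)\bigl(\tr R^{-1}+d/h\bigr)\le14\,\Omega/g .
\end{equation}
By \eqref{eq:scale},
$d\,\omega(h)/h\le d\,\omega(g+s)/(g+s)\le\Omega/g$ in all cases.

If $|\tau|\le4(g+s)$, then $\omega(h)\le5\omega(g+s)$. Together with
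$\tr R^{-1}\le2d/g$, this gives the claim.

If $\tau>4(g+s)$, then $h\le5\tau/4$. Let $j$ be the number of eigenvalues of
$M$ that are at least $\tau/2$. Since $\lambda_{r+1}(M)=\tau-g/2\ge\tau/2$, we
have $r<j\le d$. By Lemma~\ref{lem:frame}(i) and Weyl's inequality,
\[
a^2p_j\ge\lambda_j(AQA^\top)\ge\tau/2-s\ge\tau/4\ge h/5 .
\]
Hence $\omega(h)\le5\omega(a^2p_j)\le5\omega_*$ and $j\,\omega(h)\le5\Omega$.
The other eigenvalues of $M$ are at distance at least $\tau/2\ge2h/5$ from
$\tau$. Thus $\tr R^{-1}\le2j/g+5d/(2h)$, and the claim follows.

If $\tau<-4(g+s)$, apply the same argument to $-M$ and $-Q$, with $d-r$ in
place of $r$.

\paragraph{Step 5: The high-probability bound.}
Let $T=R^{-1/2}$. By \eqref{eq:SS}, $\|S\|^2\le3\omega(h)/g$ and
$\|S\|_F^2\le\omega(h)(\tr R^{-1}+d/h)$. With \eqref{eq:count} this gives
\[
\|S\|_F^2\|T\|^2+\|S\|^2\|T\|_F^2\le70\,\Omega/g^2,\qquad
\|S\|^2\|T\|^2\le30\,\omega_*/g^2 .
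\]
By \eqref{eq:lin}, with probability at least $1-2e^{-u}$,
\[
\|R^{-1/2}\Delta_1R^{-1/2}\|\le2n^{-1/2}\|SET\|
\le\frac{C\sigma}{g}\sqrt{\frac{\Omega+u\omega_*}{n}} .
\]
The rest of the perturbation contributes at most $2/g$ times \eqref{eq:rest} to
$\rho$. Lemma~\ref{lem:pert} now proves part~(i).

\paragraph{Step 6: The risk bound.}
Assume (A2). We may suppose $\rate\le1$, since the loss is at most one. Put
$b^2=a^2\lambda_y\ge\sigma^2\max(d,m)/n$ and $z=\sigma^2\eta d/(ng)$. By
\eqref{eq:omlow},
\[
\rate\ge\frac{\sigma^2d\,\omega(g)}{ng^2}
\ge\min\Bigl\{z,\frac{\sigma^2d\,b^2\eta^2}{ng^2}\Bigr\}\ge\min(z,z^2).
\]
Hence $z\le1$ and $z^2\le\rate$.

Next let $\theta=\max\{p_d(N),q_d(N)\}\le\eta$. Fewer than $2d$ eigenvalues of
$N$ exceed $\theta$ in absolute value, so $\|N\|_F^2\le2d\eta^2+m\theta^2$.
Lemma~\ref{lem:frame}(i), applied to $\Sigma_y^{-1/2}$, gives
$b^2\theta\le a^2\max(p_d,q_d)$. Taking $j=d$ in \eqref{eq:Omega} and using
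\eqref{eq:omlow},
\[
\Omega\ge d\,\omega(b^2\theta)\ge d\eta b^2\theta\ge\sigma^2dm\theta^2/n .
\]
Therefore
\[
\frac{\sigma^4d\|N\|_F^2}{n^2g^2}\le2z^2+\frac{\sigma^2\Omega}{ng^2}\le3\rate .
\]
Also $\omega_*\le\Omega$ and $\psi\le2(1+u)\sqrt{\min(d,n)/n}$. The right side
of \eqref{eq:upper} is thus at most $C(1+u)\sqrt\rate$ for all $u>0$.
Integrating the tail proves part~(ii). \qed

\subsection{Proof of Theorem~\ref{thm:lower} (Minimax Lower Bound)}
\label{app:lower}

\paragraph{Step 1: Gaussian submodels.}
We use Gaussian noise and set $\mu=-A\bar y$, where $\bar y$ is the mean label
vector. For $\Pgen$ take $\Sigma_w=\sigma^2(I/2-S)$, with $S$ symmetric and
$\|S\|\le1/4$. For $\Piso$ take $\Sigma_w=\sigma^2I$ and put $S=0$. In both
cases the noise is $\sigma$-sub-Gaussian and $\Sigma_w\succeq\sigma^2I/4$.
Moreover $\Mc$ equals $AQA^\top+sS$ up to a multiple of $I$, which we ignore.

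Call $(A_0,S_0,e)$ a \emph{base point} if the following hold.
\begin{itemize}
\item $\|A_0\|\le a/2$ and $\|S_0\|\le1/8$, with $S_0=0$ for $\Piso$.
\item $M_0=A_0QA_0^\top+sS_0$ has $\gap_r(M_0)=3g$.
\item $e$ is a unit eigenvector of $M_0$ for one of $\lambda_r(M_0)$ and
$\lambda_{r+1}(M_0)$.
\item $A_0VA_0^\top e=we$ for some $w\ge\omega(g)/32$.
\end{itemize}
Let $v_1,\dots,v_D$ be an orthonormal basis of the eigenspace of the other of
those two eigenvalues. Steps 2--4 show that a base point forces the minimax
risk to be at least
\begin{equation}\label{eq:base}
c\min\Bigl\{1,\ \frac{s^2\min(D,n)+\sigma^2Dw}{ng^2}\Bigr\}.
\end{equation}

\paragraph{Step 2: A hypercube of rotations.}
We follow Assouad's method \citep[Section~2.7]{tsybakov2009}. For
$\zeta\in\{\pm1\}^D$ let $\xi=D^{-1/2}\sum_i\zeta_iv_i$. Suppose we have models
as in Step~1, with $\|A\|\le a$ and target matrices
\begin{equation}\label{eq:cube}
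M_\zeta=M_0+\alpha(e\xi^\top+\xi e^\top)+\beta\xi\xi^\top,
\qquad0\le\alpha\le g,\quad|\beta|\le g,
\end{equation}
where $\alpha$ and $\beta$ do not depend on $\zeta$. Suppose also that changing
one sign of $\zeta$ gives a Kullback--Leibler divergence of at most $1/2$. We
show that the minimax risk is at least $\alpha^2/(128g^2)$.

The plane spanned by $e$ and $\xi$ is invariant under $M_\zeta$, and
$M_\zeta=M_0$ on its orthogonal complement. On this plane one diagonal entry
has moved by at most $g$, and the two eigenvalues enclose the two diagonal
entries. Hence $\gap_r(M_\zeta)\ge2g$, with one eigenvector of the plane on
each side of the gap. In particular all these models belong to $\mathcal P$.

The two diagonal entries differ by between $2g$ and $4g$. The eigenvector on
the side of $e$ is therefore $e\cos\phi\pm\xi\sin\phi$, with
$\alpha/(2g)\le\tan2\phi\le1$. Neither $\phi$ nor the sign depends on $\zeta$.
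Let $P_\zeta$ project onto the target if $e$ belongs to $\lambda_r(M_0)$, and
onto its orthogonal complement otherwise. Define $\hat P$ from an estimator
$\hat W$ in the same way. Then
\[
\sin^2\angle(\hat W,\Wc)\ge\|(\hat P-P_\zeta)e\|^2
\ge\sum_{i=1}^D\Bigl(v_i^\top\hat Pe\mp
\frac{\zeta_i\sin2\phi}{2\sqrt D}\Bigr)^2 .
\]
The sign of $\pm v_i^\top\hat Pe$ is a test for $\zeta_i$, and each error
contributes at least $\sin^22\phi/(4D)$. By Pinsker's inequality, neighbouring
models are at total variation distance at most $1/2$. Under the uniform prior
on $\zeta$, each test thus errs with probability at least $1/4$. The Bayes risk
is at least $\sin^22\phi/16\ge\tan^22\phi/32\ge\alpha^2/(128g^2)$.

\paragraph{Step 3: Perturbing the covariance.}
Suppose $s>0$. Keep $A=A_0$ and take
\[
S=S_0+\kappa(e\xi^\top+\xi e^\top),\qquad
\kappa^2=\min\Bigl\{\frac1{64},\frac{D}{128n},\frac{g^2}{s^2}\Bigr\}.
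\]
Then $\|S\|\le1/4$, and \eqref{eq:cube} holds with $\alpha=s\kappa$ and
$\beta=0$. For two Gaussian laws with equal means, the two divergences sum to
$\frac12\tr[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')]$. In our
submodel this is at most $8\|S-S'\|_F^2$. Neighbours have
$\|\xi-\xi'\|^2=4/D$, so $\|S-S'\|_F^2=8\kappa^2/D$. The divergence for $n$
samples is at most $64n\kappa^2/D\le1/2$. Step~2 gives the lower bound
$c\min\{1,s^2\min(D,n)/(ng^2)\}$.

\paragraph{Step 4: Perturbing the label effects.}
Suppose $w>0$. Keep $S=S_0$ and take
\[
A=A_0+\xi\delta^\top,\qquad
\delta=\frac{\kappa}{\sqrt w}\,\Sigma_y^{-1}QA_0^\top e,\qquad
\kappa^2=\min\Bigl\{\frac{\sigma^2D}{16n},\frac{g^2}{32w}\Bigr\}.
\]
From $A_0VA_0^\top e=we$ we obtain $\delta^\top\Sigma_y\delta=\kappa^2$ and
$A_0Q\delta=\kappa\sqrt w\,e$. By (A2), $\kappa^2\le a^2\lambda_y/16$. Since
$\delta\in\col(\Sigma_y)$, this gives $\|\delta\|\le a/4$ and $\|A\|\le a$.

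The target has the form \eqref{eq:cube}, with $\alpha=\kappa\sqrt w\le g$ and
$\beta=\delta^\top Q\delta$. Here $|\beta|\le\eta\kappa^2$. If
$a^2\lambda_y\eta\ge g$, then $32w\ge\omega(g)\ge\eta g$ by \eqref{eq:omlow},
so $\eta\kappa^2\le g$. Otherwise $\eta\kappa^2\le a^2\lambda_y\eta<g$. Thus
$|\beta|\le g$ in both cases.

The divergence between neighbours is
\[
\frac n2\,(\delta^\top\Sigma_y\delta)\,
\|\Sigma_w^{-1/2}(\xi-\xi')\|^2\le\frac{8n\kappa^2}{\sigma^2D}\le\frac12 .
\]
Step~2 gives the lower bound $c\min\{1,\sigma^2Dw/(ng^2)\}$. Together with
Step~3, this proves \eqref{eq:base}.

\paragraph{Step 5: Constructing base points.}
Let $J_r$ project onto the first $r$ coordinates of $\R^d$. In each
construction $e=e_1$.
\begin{enumerate}
\item[(a)] Suppose $s\ge100g$. Let $x$ attain $\omega(s)$, and put
$A_0=e_1x^\top/4$ and $S_0=(3gJ_r-A_0QA_0^\top)/s$. Then
$\|S_0\|\le3/100+1/16<1/8$ and $M_0=3gJ_r$. Here $D=d-r$ and
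$w=\omega(s)/16\ge\omega(g+s)/32$.
\item[(b)] Suppose $a^2p_r\ge100g$. Take $Z$ from Lemma~\ref{lem:frame}(ii)
with $j=r$ and $t=48g$. Put $A_0=[Z,0]^\top/4$ and $S_0=0$. Then $M_0=3gJ_r$,
$D=d-r$ and $w\ge\omega(g)/16$.
\item[(c)] Suppose $r<j\le d$ and $t:=a^2p_j\ge100g$. Take $Z=[z_1,\dots,z_j]$
from Lemma~\ref{lem:frame}(ii). Choose numbers $\ell_1,\dots,\ell_j$, of which
$r$ equal $t/16$ and $j-r$ equal $t/16-3g\ge t/32$. Put the index $1$ in the
smaller group, or in either group if the sizes are equal. Let row $i$ of $A_0$
be $\sqrt{\ell_i/t}\,z_i^\top$ for $i\le j$, and zero for $i>j$. Let $S_0=0$.
Then $\|A_0\|\le a/2$ and $M_0=\diag(\ell_1,\dots,\ell_j,0,\dots,0)$, and
$A_0VA_0^\top$ is diagonal. Here $D\ge j/2$ and $w\ge\omega(a^2p_j)/32$.
\item[(d)] Suppose $d-r<j\le d$ and $a^2q_j\ge100g$. Apply (c) to $-Q$, with
$d-r$ in place of $r$. Since $V$ is unchanged and
$\gap_r(M_0)=\gap_{d-r}(-M_0)$, we obtain a base point with $D\ge j/2$ and
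$w\ge\omega(a^2q_j)/32$.
\end{enumerate}

\paragraph{Step 6: Combining the bounds.}
If $s\ge100g$, use (a). Otherwise (A3) allows (b), or (d) with $j=d-r+1$, and
\eqref{eq:scale} gives $\omega(g+s)\le101\,\omega(g)$. In every case we have a
base point with $D\ge d/4$ and $w\ge c\,\omega(g+s)$. By \eqref{eq:base}, the
minimax risk is at least
\[
c\min\Bigl\{1,\ \frac{s^2\min(d,n)+\sigma^2d\,\omega(g+s)}{ng^2}\Bigr\}.
\]
Now let $r<j\le d$. If $a^2p_j<100g$, then
$j\,\omega(a^2p_j)\le100\,d\,\omega(g+s)$, so this term of $\Omega$ is already
covered. Otherwise (c) gives the lower bound
$c\min\{1,\sigma^2j\,\omega(a^2p_j)/(ng^2)\}$. The terms with $q_j$ are handled
in the same way by (d). The largest of these bounds is at least
$c\min(1,\rate)$. \qed

\subsection{Proof of Proposition~\ref{prop:plugin} (Sample Scatter Estimator)}
\label{app:plugin}

\paragraph{Step 1: The upper bound.}
Put $\hat M=X^\top GX/n$ and $S=AY^\top G$. Since $G\mathbf 1=0$,
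Lemma~\ref{lem:G} gives
\[
n(\hat M-\Mc)=SE+E^\top S^\top+\bigl(E^\top GE-(\tr G)\Sigma_w\bigr)
+(2L-\bar k)\Sigma_w .
\]
We have $\|S\|^2\le n\|A\|^2\|V'\|$, $\|S\|_F\le\sqrt d\,\|S\|$ and
$0\le2L-\bar k\le2L$. Apply \eqref{eq:lin} with $T=I$, and \eqref{eq:quad} with
$F=G$ and the norm bounds of Lemma~\ref{lem:G}. Lemma~\ref{lem:pert} then gives
part~(i).

\paragraph{Step 2: The limit law.}
The quantities $Q$, $V'$, $\bar k$ and $\krms$ do not depend on the number of
copies of the block. By Step~1, $\hat M\to\Mc$ in probability. Let $E_j$ denote
column $j$ of $E$. For $j\ge2$ we have
$\hat M_{j1}=E_j^\top G(Yx+E_1)/n$. Given $E_1$, the variables
$\sqrt n\,\hat M_{j1}$ are thus independent centered Gaussians of variance
$\sigma^2\|G(Yx+E_1)\|^2/n$.

The matrix $G+D_k$ has rank at most $L+2$ and bounded norm, so
$\|G\|_F^2/n\to\krms^2$. Hence the mean of $\|G(Yx+E_1)\|^2/n$ tends to
$x^\top V'x+\sigma_1^2\krms^2$. Its variance is $O(1/n)$, because
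$\|G\|\le\kmax$.

Partition $\hat M$ after the first coordinate, with lower blocks $\hat M_{21}$
and $\hat M_{22}$. In probability,
$\lambda_1(\hat M)I-\hat M_{22}\to\gamma I$. With probability tending to one,
the eigenvector equation then gives
\[
\tan\angle(\hat W_n,\Wc)
=\bigl\|(\lambda_1(\hat M)I-\hat M_{22})^{-1}\hat M_{21}\bigr\| .
\]
Slutsky's lemma proves part~(ii). \qed

\end{document}
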